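# Adding Hubs to a Cycle Cover: Short Deterministic Proofs for Max TSP and Maximum Triangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Zuylen obtained deterministic approximation algorithms for the maximum traveling salesman problem, with ratios 25/33 − ε and 251/331 − ε, and for maximum triangle packing, with ratio 0.5257 − ε, by derandomizing earlier algorithms. We give short direct proofs of slightly stronger guarantees. On complete undirected graphs with nonnegative weights, we obtain 22/29 − ε for max TSP, for any fixed ε > 0, and 8/15 for triangle packing. We attach one new vertex to each cycle of a maximum cycle cover and compute a maximum weight *b*-matching. This suffices for triangle packing. For max TSP we also construct a second solution greedily. The proofs use only textbook matching theory. Better ratios are known for both problems, with considerably longer proofs.

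**Keywords:** approximation algorithms, cycle covers, matching polytope, maximum traveling salesman problem, maximum triangle packing.

## 1 Introduction

This paper concerns two problems on a complete undirected graph with nonnegative edge weights. The maximum traveling salesman problem (max TSP) asks for a heaviest tour, and the maximum triangle packing problem asks for a heaviest collection of vertex-disjoint triangles. The weights need not be metric. For some years the best algorithms for these problems were randomized. Van Zuylen [15] showed that their guarantees can be achieved deterministically, using products of pessimistic estimators.

A proof by derandomization includes the analysis of the randomized algorithm. Consider the result proved in detail in [15, Lemma 11], a deterministic (25/33 − ε)-approximation for max TSP. It builds on the three tours of Hassin and Rubinstein [7]. One tour requires exact optimization inside the short cycles of a cycle cover. The other two require two adaptively constructed candidate edge sets in every cycle, an additional matching between cycles, and a step that breaks newly formed cycles. The estimators are then used to choose among the candidate sets.

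Our proof needs none of these steps. Orient the cycles of a cycle cover, and let each vertex either keep its outgoing edge or give it up in order to be matched to another vertex. As long as some vertex of every cycle gives up its edge, the result is a collection of disjoint paths. The best such choice is found by one matching computation. To bound its weight, we take every edge of an optimal solution with value 1/5 and every edge of the cycle cover with value 3/5. A single counting identity tells us which constraints of the matching polytope this vector can violate. For triangle packing there are none. For max TSP they come only from certain triangles, and a greedy algorithm does well on these triangles.

### 1.1 Results and Related Work

For max TSP on $n\ge3$ vertices, we find a tour of weight at least $\frac{22}{29}-\frac{8}{29n}$ times the optimum, using one cycle cover, two matchings and a greedy pass. Since $\frac{22}{29}>\frac{251}{331}>\frac{25}{33}$, this implies Lemma 11 of [15]. It also implies the guarantee announced there for the derandomized algorithm of Chen and Wang [3].

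Earlier deterministic ratios were 3/4, by Serdyukov [13], and 61/81 − ε, by Chen, Okamoto and Wang [1]. Paluch, Mucha and Mądry [11] obtain 7/9, using a *b*-matching with gadgets for triangles and squares, followed by a lengthy coloring argument for 4-regular multigraphs. Dudycz, Marcinkowski, Paluch and Rybicki [4] obtain 4/5, using half-edges, path colorings of two multigraphs, and edge exchanges between them.

For triangle packing we obtain 8/15 > 0.533. This exceeds the guarantees 43/83 − ε and 0.5257 − ε stated in [15] for the algorithms of Hassin and Rubinstein [8] and of Chen, Tanahashi and Wang [2]. Better ratios follow from intricate analyses of local search for weighted 3-set packing: about 0.56 by Thiery and Ward [14], and 2/3 − ε in a preprint of Wang, Yu and Yu [16].

Our contribution is thus a simpler proof of the approximation guarantees of [15]. We do not derandomize the particular algorithms treated there, and we make no use of the product rules for estimators.

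Several ingredients have precedents. Adding edges of a cycle cover to a matching is Serdyukov's idea [13]. The closest precedent for our main construction is Lemma 1 of Dudycz et al. [4], which avoids monochromatic cycles by coloring the outgoing edge of each vertex differently from its matching edge. We optimize over all edge sets of this form, so that no coloring has to be constructed. Bounding a matching by a uniform fractional point is familiar from Mömke and Svensson [10], among others. The greedy analysis is a standard charging argument (see [6] for the greedy algorithm for max TSP), and the conversion of paths into triangles is taken from [8].

## 2 The Hub Graph

Let $G=(V,E)$ be complete, with $n\ge3$ vertices and weights $w\ge0$. For a function $f$ and a set $A$, we write $f(A)=\sum_{a\in A}f(a)$. A *cycle cover* is a set of vertex-disjoint cycles, each of length at least three, that covers $V$. We identify it with its edge set. A maximum weight cycle cover and a maximum weight matching can be computed in deterministic polynomial time [12].

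Fix a maximum weight cycle cover $\mathcal C$. Orient each of its cycles, and let $v^+$ denote the successor of $v$.

**Definition 1 (Hub Graph).** *For each cycle $C\in\mathcal C$, add to $G$ a new node $z_C$, its* hub. *Join $z_C$ to each vertex $v$ of $C$ by a* spoke *of weight $w(vv^+)$. Each $v\in V$ has capacity $b(v)=1$. Each hub has a capacity $b(z_C)\in\{|C|-1,|C|\}$, which we specify in the applications. A* $b$-matching *is a set of edges of this graph that meets each node $u$ at most $b(u)$ times.*

To compute a maximum weight $b$-matching, replace each hub by $b(z_C)$ copies and solve an ordinary matching problem on at most $2n$ nodes.

We use Edmonds' description of the $b$-matching polytope ([5]; see [12, Chapter 31]). It is usually stated with repeated edges allowed, but here every edge has an endpoint of capacity one. Let $\delta(u)$ denote the edges of the hub graph at $u$, and $E[S]$ those with both ends in $S$.

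**Theorem 2 (Edmonds).** *A vector $x\ge0$ on the edges is a convex combination of incidence vectors of $b$-matchings if and only if*

*(i) $x(\delta(u))\le b(u)$ for every node $u$;*

*(ii) $x(E[S])\le (b(S)-1)/2$ for every node set $S$ with $b(S)$ odd.*

In particular, if $x$ satisfies these conditions, then some $b$-matching has weight at least $\sum_e w(e)x(e)$.

Given a $b$-matching $B$, let $F(B)\subseteq E$ be obtained from $B$ by replacing each spoke $vz_C$ with the edge $vv^+$.

**Lemma 3.** *The set $F(B)$ has weight $w(B)$ and maximum degree at most two. Every cycle in $F(B)$ is a cycle $C\in\mathcal C$ with $b(z_C)=|C|$.*

*Proof.* Different spokes give different edges. If the spoke at $v$ is in $B$, then no edge of $B\cap E$ meets $v$. Hence no edge of $F(B)$ arises twice, and the weights agree.

Say that $v\in V$ *owns* the edge of $F(B)$ that arises from the edge of $B$ at $v$, if there is one. Each vertex owns at most one edge. The only edge at $v$ that $v$ can fail to own is the one from its predecessor, so $v$ has degree at most two.

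A cycle in $F(B)$ has as many edges as vertices, and each of its edges is owned by an endpoint. Therefore none of its edges has two owners, so all of them arise from spokes. It is thus a cycle $C\in\mathcal C$ whose $|C|$ spokes all lie in $B$. □

**Lemma 4.** *Let $H\subseteq E$ have maximum degree at most two. Let $x$ be $1/5$ on $H$, $3/5$ on every spoke, and $0$ elsewhere. Then $x$ satisfies (i). If $x$ violates (ii) for $S$, then $S$ consists of the vertices and hubs of a nonempty family $\mathcal D$ of cycles of $\mathcal C$, and*

$$2(k-h)+\sum_{C\in\mathcal D}\bigl(5b(z_C)-3|C|\bigr)\le3, \tag{1}$$

*where $k=|S\cap V|$ and $h\le k$ is the number of edges of $H$ inside $S$.*

*Proof.* Condition (i) holds at $v\in V$ because $\frac25+\frac35=1$. It holds at a hub because

$$5b(z_C)-3|C|\ge2|C|-5\ge1. \tag{2}$$

Suppose that $S$ violates (ii). Let $\mathcal D$ be the family of cycles whose hubs lie in $S$, let $\ell$ be their total length, and let $s$ be the number of spokes inside $S$. Then $h\le k$, $s\le k$ and $s\le\ell$. The integer $5x(E[S])=h+3s$ exceeds the integer $5(b(S)-1)/2$ by at least one, so

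$$3\ \ge\ 5b(S)-2h-6s\ =\ 2(k-h)+3(k-s)+3(\ell-s)+\sum_{C\in\mathcal D}\bigl(5b(z_C)-3|C|\bigr).$$

Every term on the right is nonnegative. If $\mathcal D$ were empty, we would have $s=0$ and hence $k\le1$, so $S$ would span no edge and could not violate (ii). Thus $\mathcal D$ is nonempty, and the last sum is at least one by (2). This forces $k=s=\ell$. Hence $S\cap V$ is exactly the vertex set of $\mathcal D$, and (1) follows. □

## 3 Maximum Traveling Salesman Problem

Let $OPT$ be the weight of an optimal tour, and let $H$ be the Hamiltonian path obtained by deleting a lightest edge of that tour. Then

$$w(\mathcal C)\ge OPT,\qquad w(H)\ge(1-1/n)\,OPT. \tag{3}$$

The path $H$ appears only in the analysis. A *subtour* is the edge set of a collection of vertex-disjoint paths. Any subtour can be completed to a tour without loss of weight.

If $e$ lies on a triangle of $\mathcal C$, let $m(e)$ be the smallest edge weight on that triangle. For all other edges let $m(e)=0$. Define

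$$w'(e)=\begin{cases}3w(e)+2m(e)&\text{if }e\in\mathcal C,\\ 4w(e)&\text{otherwise.}\end{cases}$$

The algorithm is as follows.

1. Set $b(z_C)=|C|-1$ for every cycle. Compute a maximum weight $b$-matching $B$, and let $F_1=F(B)$. By Lemma 3, this is a subtour.
2. Compute a matching $W$ of $G$ that maximizes $w'(W)$, and set $F_2=W$. Call $e\in\mathcal C\setminus F_2$ *available* if $F_2\cup\{e\}$ is a subtour. While there is an available edge, add to $F_2$ one with largest $w(e)$.
3. Complete the heavier of $F_1$ and $F_2$ to a tour.

**Lemma 5.** *We have $w(F_1)\ge w(H\cap\mathcal C)$ and $5w(F_1)\ge3w(\mathcal C)+w(H)-\frac12m(H)$.*

*Proof.* The path $H$ misses an edge of every cycle. Hence the spokes corresponding to $H\cap\mathcal C$ form a $b$-matching, which proves the first bound.

For the second, take $x$ from Lemma 4. Its weight is $(3w(\mathcal C)+w(H))/5$. Suppose that $S$ violates (ii). Since $H$ is acyclic, $h\le k-1$, and (1) gives $\sum_{C\in\mathcal D}(2|C|-5)\le1$. So $\mathcal D$ is a single triangle, and (1) then gives $h=2$. For this set, $x(E[S])=11/5$, whereas (ii) allows $2$.

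In each triangle of $\mathcal C$ that contains two edges of $H$, lower $x$ by $1/5$ on a lightest spoke. This removes every violation. Each such triangle contributes twice its smallest weight to $m(H)$, so the weight of $x$ drops by at most $m(H)/10$. Theorem 2 now gives the bound. □

**Lemma 6.** *We have $8w(F_2)\ge2w(\mathcal C)+4w(H)-w(H\cap\mathcal C)+2m(H)$.*

*Proof.* Initially every edge of $\mathcal C\setminus W$ is available, and an edge that stops being available never becomes available again. For each edge $e$ added in Step 2, let $R(e)$ be the set of edges that stop being available when $e$ is added. These sets partition $\mathcal C\setminus W$, and no edge of $R(e)$ is heavier than $e$.

Besides $e$ itself, $R(e)$ can contain only the two edges of $\mathcal C$ adjacent to $e$, and the edge joining the ends of the path that now contains $e$. Hence $4w(e)\ge w(R(e))$.

Now let $pqr$ be a triangle of $\mathcal C$ with $pq\in W$. Until $pr$ or $qr$ is added, the edge $pq$ is a whole component of $F_2$ and $r$ has degree at most one, so both edges are available. Thus one of them, say $pr$, is eventually added. The resulting path ends at $q$, and both edges of $\mathcal C$ at $q$ lie in the triangle. Therefore $R(pr)=\{pr,qr\}$, and we have the stronger bound $4w(pr)\ge w(R(pr))+2m(pq)$.

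A triangle contains at most one edge of $W$. Summing over the added edges therefore gives $4w(F_2\setminus W)\ge w(\mathcal C\setminus W)+2m(W)$, that is,

$$4w(F_2)\ge w(\mathcal C)+w'(W).$$

Finally, the path $H$ splits into two matchings, so

$$2w'(W)\ge w'(H)=4w(H)-w(H\cap\mathcal C)+2m(H).\qquad\square$$

**Theorem 7.** *On a complete undirected graph with $n\ge3$ vertices and nonnegative weights, the algorithm finds a tour of weight at least $\left(\frac{22}{29}-\frac8{29n}\right)OPT$ in deterministic polynomial time. Hence max TSP has a deterministic $\left(\frac{22}{29}-\varepsilon\right)$-approximation algorithm for every fixed $\varepsilon>0$.*

*Proof.* Add the first bound of Lemma 5, four times its second bound, and the bound of Lemma 6. The terms $w(H\cap\mathcal C)$ and $m(H)$ cancel. Using (3), we get

$$29\max\{w(F_1),w(F_2)\}\ \ge\ 21w(F_1)+8w(F_2)\ \ge\ 14w(\mathcal C)+8w(H)\ \ge\ (22-8/n)\,OPT.$$

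For the last claim, solve instances with $n<1/\varepsilon$ by enumeration. □

*Remark 8 (Cycle covers without triangles).* Lemma 5 does not use the maximality of $\mathcal C$. For $n\ge4$, a heaviest triangle-free cycle cover has weight at least $OPT$ and has $m=0$. Given such a cover, Step 1 alone achieves the ratio $\frac45-\frac1{5n}$. A recent preprint of Mömke [9] computes such a cover in polynomial time, by a long argument. Our theorems do not depend on that result.

## 4 Maximum Triangle Packing

Now let $H$ be the edge set of an optimal triangle packing, and let $OPT=w(H)$. Since $G$ is complete and $w\ge0$, we may take $H$ to cover all but $n\bmod3$ vertices. By trying every choice of these vertices and deleting them, we may assume that $3$ divides $n$. Then $H$ is a cycle cover, so $w(\mathcal C)\ge OPT$.

A triangle of $\mathcal C$ may now be kept whole. We therefore set $b(z_C)=3$ for triangles and $b(z_C)=|C|-1$ for longer cycles.

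**Theorem 9.** *Maximum triangle packing on complete undirected graphs with nonnegative weights has a deterministic polynomial-time $\frac8{15}$-approximation algorithm.*

*Proof.* Take $x$ from Lemma 4. The quantity $5b(z_C)-3|C|$ equals $6$ for a triangle, equals $3$ for a 4-cycle, and is at least $5$ for a longer cycle. Thus (1) can hold only if $\mathcal D$ is a single 4-cycle and $h=k=4$. But four vertices span at most three edges of a triangle packing. Hence $x$ satisfies the conditions of Theorem 2, and a maximum weight $b$-matching $B$ has

$$w(B)\ge\tfrac35w(\mathcal C)+\tfrac15w(H)\ge\tfrac45\,OPT.$$

By Lemma 3, the components of $(V,F(B))$ are triangles and paths, where a path may be a single vertex. Keep the triangles. If there are any paths, their total number of vertices is a multiple of three, and we join them into one cycle. Number its edges consecutively and delete the lightest of the three residue classes modulo three. Close each remaining two-edge path into a triangle. The resulting packing has weight at least $\frac23w(B)\ge\frac8{15}OPT$. □

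## References

1. Chen, Z.-Z., Okamoto, Y., Wang, L.: Improved deterministic approximation algorithms for Max TSP. Inform. Process. Lett. 95(2), 333–342 (2005)
2. Chen, Z.-Z., Tanahashi, R., Wang, L.: An improved randomized approximation algorithm for maximum triangle packing. Discrete Appl. Math. 157(7), 1640–1646 (2009); erratum in vol. 158 (2010)
3. Chen, Z.-Z., Wang, L.: An improved randomized approximation algorithm for Max TSP. J. Comb. Optim. 9(4), 401–432 (2005)
4. Dudycz, S., Marcinkowski, J., Paluch, K., Rybicki, B.: A 4/5-approximation algorithm for the maximum traveling salesman problem. In: IPCO 2017; arXiv:1512.09236
5. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards 69B, 125–130 (1965)
6. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for finding a maximum weight Hamiltonian circuit. Oper. Res. 27, 799–809 (1979)
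7. Hassin, R., Rubinstein, S.: Better approximations for max TSP. Inform. Process. Lett. 75(4), 181–186 (2000)
8. Hassin, R., Rubinstein, S.: An approximation algorithm for maximum triangle packing. Discrete Appl. Math. 154(6), 971–979 (2006); erratum 154(18), 2620 (2006)
9. Mömke, T.: Weighted triangle-free 2-matchings. arXiv:2612.28292 (2026)
10. Mömke, T., Svensson, O.: Removing and adding edges for the traveling salesman problem. J. ACM 63(1) (2016)
11. Paluch, K., Mucha, M., Mądry, A.: A 7/9-approximation algorithm for the maximum traveling salesman problem. In: APPROX 2009; arXiv:0812.5101
12. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
13. Serdyukov, A.I.: An algorithm with an estimate for the traveling salesman problem of the maximum (in Russian). Upravlyaemye Sistemy 25, 80–86 (1984)
14. Thiery, T., Ward, J.: An improved approximation for maximum weighted *k*-set packing. In: SODA 2023
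15. van Zuylen, A.: Multiplying pessimistic estimators: Deterministic approximation of Max TSP and maximum triangle packing. In: Thai, M.T., Sahni, S. (eds.) COCOON 2010. LNCS, vol. 6196, pp. 60–69. Springer (2010)
16. Wang, C., Yu, D., Yu, W.: A (3/2 + ε)-approximation for weighted 3-set packing. arXiv:2611.28541 (2026)
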